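\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\tn}{\widetilde{n}}

\begin{document}
\title{A Short Proof of Indexability for\\ Dynamic gNodeB Sleep Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index policy of Shen, Shao, Cao and Lu for putting 5G base stations to sleep rests on one theorem: a single-cell, average-cost Markov decision process with a switching cost and i.i.d.\ user counts is indexable. Their proof passes through a dual-threshold structure, a case analysis and a limit of iterates. This paper gives a direct proof. One scalar decides the optimal action in every state, and averaging the Bellman equation over the user count shows that the penalty for sleeping is an explicit non-increasing function of that scalar. Indexability and a formula for the index follow together. The proof covers every non-decreasing cost function for which the cheaper action has finite expected cost, a condition that the Bellman equation itself requires. It does not use the threshold structure, which we show can fail for such functions.
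\end{abstract}

\section{Introduction}
\subsection{Background}
A 5G base station (gNodeB, or gNB) draws considerable power even when it has few users. It can sleep while an always-on station carries its traffic, but waking it costs energy, and only a limited number of cells can be offloaded at once. Shen, Shao, Cao and Lu \cite{shen} model this trade-off as a Markov decision process (MDP) whose size is exponential in the number of cells. Following Whittle \cite{whittle}, they replace the offloading limit by a penalty $\epsilon$ for each period of sleep. This leaves one small MDP per cell, and the cells are ranked by the penalty at which sleeping ceases to pay.

The ranking makes sense if the single-cell problem is \emph{indexable}, that is, if raising the penalty never changes a decision from ON to OFF. That this is so is their main result \cite[Theorem~8]{shen}.

\subsection{Prior arts}
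Indexability is usually proved by showing that threshold policies are optimal and that the thresholds move monotonically with the penalty; see \cite[Section~5]{review}. With a switching cost one expects two thresholds, as in hysteretic control \cite{lu,hipp}, and two indices per underlying state, as for classical bandits with switching penalties \cite{asawa,nino}.

The proof in \cite{shen} takes this route. It establishes a dual-threshold structure (Proposition~5 there), shows in eight cases that a difference of relative values is monotone in the thresholds (Lemma~6 and Appendix~B), bounds that difference (Lemma~7), and compares two penalties through an infinite sequence of intermediate thresholds (Appendix~C). It uses that the immediate saving from being ON increases with the number of users. The index is then found by gradient descent, with a relative value iteration inside each step.

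The closest general result is due to Akbarzadeh and Mahajan \cite[Proposition~2(b)]{am}: a \emph{discounted} bandit is indexable if its active action resets the state to a fixed distribution. The model of \cite{shen} has this reset property. Their treatment relies on a stopping-time description of the passive set and on sensitivity bounds for the discounted value function. Applying it to average cost would take a further passage to the limit. For average cost, Gast, Gaujal and Khun \cite{ggk} point out that the definition of indexability must allow for non-unique optimal policies, and we follow them in quantifying over all solutions of the Bellman equation.

\subsection{Contributions}
We prove the theorem of \cite{shen} in its own model, with i.i.d.\ user counts and finite expected costs, from a single identity
\[
\epsilon=W(z).
\]
Here $z$ is a scalar such that OFF is optimal exactly where the immediate saving from being ON is at most $z$. The function $W$ is explicit, and it is non-increasing by inspection. The proof needs no thresholds, discounting, stopping times or iteration, and it invokes no result from MDP theory. It also gives the index of each state as one value of $W$. The threshold structure becomes a corollary when the saving is monotone in the number of users, and an example shows that it can fail otherwise.

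Two ingredients are borrowed. The scalar $z$ already occurs in \cite{shen}, as $H'$ in its Appendix~B. Averaging a Bellman equation over an i.i.d.\ variable to get a scalar equation is the reservation-wage device of job search theory \cite{mccall}. Our step is to average the two minima as they stand, without splitting them at thresholds, and to solve for the penalty.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:index} contains the proof, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. Numbered references to \cite{shen} are to its arXiv version.

\textbf{Notations} -- We write $\mathbb{N}=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$. Actions $1$ and $0$ mean ON and OFF.

\section{System Model}\label{sec:model}
\subsection{Problem formulation}
A cluster has $M$ cells, of which at most $K$ may be OFF in any time segment of length $T_s$. Indexability is a property of each cell separately, so we describe one cell.

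\begin{defi}[State and action]
In segment $t$ the controller observes $s^t=(a^{t-1},\tn^t)$, consisting of its previous action and the number of users present, and chooses $a^t\in\{0,1\}$. A generic state is written $s=(b,n)\in\{0,1\}\times\mathbb{N}$.
\end{defi}

\begin{defi}[Immediate cost]
Let $f$ be a non-decreasing real function. In state $(b,n)$, being ON costs $u_b(n)$ and being OFF costs $v(n)$, where
\begin{align*}
u_1(n)&=f\big[\Pw_{\rm static}+(n+\overline\lambda T_s)\Pw_d\big],\\
u_0(n)&=f\big[\Pw_{\rm static}+\Pw_{\rm switch}+(n+\overline\lambda T_s)\Pw_d\big],\\
v(n)&=f\big[(n+\overline\lambda T_s)\Pw_e\big].
\end{align*}
The immediate saving from being ON is
\[
G(b,n)\triangleq v(n)-u_b(n).
\]
\end{defi}

The non-negative constants $\Pw_{\rm static}$, $\Pw_{\rm switch}$, $\Pw_d$ and $\Pw_e$ are the static power, the wake-up power, and the power per user of the gNB and of the always-on station. The mean arrival rate is $\overline\lambda$.

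\subsection{Users and expected costs}
As in \cite[Eq.~(7)]{shen}, each new count $\tn^{t+1}$ is independent of all states and actions up to segment $t$, and is distributed as a fixed random variable $\tn$. In \cite{shen} this model is obtained by neglecting users who outlast a whole segment, and $\tn$ is a finite mixture of Poisson variables. We allow any distribution on $\mathbb{N}$.

Throughout, the cheaper action has finite expected cost:
\begin{equation}\label{eq:finite}
\E\big|\min\{u_b(\tn),v(\tn)\}\big|<\infty,\qquad b=0,1.
\end{equation}
For Poisson mixtures this holds whenever $f$ grows at most exponentially. We will see that \eqref{eq:finite} is implicit in the Bellman equation of \cite{shen}.

\section{The Index Policy}\label{sec:index}
\subsection{The decoupled problem}
\begin{defi}[The decoupled problem]
Given a penalty $\epsilon\in\mathbb{R}$, put $c(s,1)=u_b(n)$ and $c(s,0)=v(n)+\epsilon$ for $s=(b,n)$. Problem (P2) is to minimize
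\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\,c(s^t,a^t).
\]
\end{defi}

Its Bellman equation \cite[Eq.~(19)]{shen} is
\begin{equation}\label{eq:bellman}
g+h(s)=\min\{Q(s,1),Q(s,0)\},
\end{equation}
where $\Sigma_a=\E\,h(a,\tn)$ and
\[
Q(s,1)=u_b(n)+\Sigma_1,\qquad Q(s,0)=v(n)+\epsilon+\Sigma_0.
\]
A \emph{solution} is a real number $g$ and a real function $h$, with $h(0,\tn)$ and $h(1,\tn)$ integrable, that satisfy \eqref{eq:bellman}. In any solution, $h(b,\cdot)$ differs from $\min\{u_b,v\}$ by a bounded function. Hence no solution exists unless \eqref{eq:finite} holds.

Given a solution, an action is \emph{optimal} in state $s$ if it attains the minimum in \eqref{eq:bellman}. A policy that takes only such actions solves (P2); the standard check is in the Appendix. The \emph{passive set} of the solution is the set of states in which OFF is optimal.

\begin{defi}[Indexability]\label{def:indexable}
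Problem (P2) is indexable if \eqref{eq:bellman} has a solution for every $\epsilon$, and the passive sets $\mathcal{D}_1$, $\mathcal{D}_2$ of any solutions at penalties $\epsilon_1<\epsilon_2$ satisfy $\mathcal{D}_2\subseteq\mathcal{D}_1$.\footnote{The inclusion is misprinted in the opposite direction in \cite[Section~IV-B]{shen}. The accompanying text and the proof there concern passive sets that shrink as $\epsilon$ grows.}
\end{defi}

For $z\in\mathbb{R}$, define
\begin{align*}
A(z)&\triangleq\E\min\{u_1(\tn),\,v(\tn)-z\},\\
B(z)&\triangleq\E\min\{u_0(\tn)+z,\,v(\tn)\},\\
W(z)&\triangleq A(z)-B(z).
\end{align*}
These are finite by \eqref{eq:finite}. Since $A$ is non-increasing and $B$ is non-decreasing, \emph{$W$ is non-increasing}.

\begin{prop}[The scalar equation]\label{prop:scalar}
For any solution at penalty $\epsilon$, the number $z\triangleq\Sigma_1-\Sigma_0-\epsilon$ satisfies $W(z)=\epsilon$, and
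\begin{equation}\label{eq:gap}
Q(s,1)-Q(s,0)=z-G(s)\quad\text{for all }s.
\end{equation}
\end{prop}

\begin{proof}
Equation \eqref{eq:gap} is the definition of $Q$ rearranged. Subtract $\Sigma_1$ from \eqref{eq:bellman} when $b=1$, and subtract $\Sigma_0+\epsilon$ when $b=0$:
\begin{align*}
g+h(1,n)-\Sigma_1&=\min\{u_1(n),\,v(n)-z\},\\
g-\epsilon+h(0,n)-\Sigma_0&=\min\{u_0(n)+z,\,v(n)\}.
\end{align*}
Averaging over $n$ cancels $h$ and leaves $g=A(z)$ and $g-\epsilon=B(z)$. Their difference is $\epsilon=W(z)$.
\end{proof}

The converse supplies the solutions.

\begin{prop}[Existence]\label{prop:exist}
For every $\epsilon$ the equation $W(z)=\epsilon$ has a root, and every root equals $\Sigma_1-\Sigma_0-\epsilon$ for some solution at penalty $\epsilon$.
\end{prop}

\begin{proof}
Both $A$ and $B$ are $1$-Lipschitz. By monotone convergence, $A(z)\to-\infty$ as $z\to+\infty$, and $B(z)\to-\infty$ as $z\to-\infty$. As $B\ge B(0)$ on $[0,\infty)$ and $A\ge A(0)$ on $(-\infty,0]$, the continuous function $W$ runs from $+\infty$ to $-\infty$. So a root exists.

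Given a root $z$, set
\[
g=A(z),\qquad h(b,n)=\min\{u_b(n),\,v(n)-z\}.
\]
Then $\Sigma_1=g$ and $\Sigma_0=B(z)-z=g-\epsilon-z$. Thus $\Sigma_1-\Sigma_0-\epsilon=z$, and the right side of \eqref{eq:bellman} is $\min\{u_b(n)+g,\,v(n)-z+g\}=g+h(b,n)$.
\end{proof}

\subsection{The index switching policy}
\begin{thm}[Indexability and the index]\label{thm:main}
For i.i.d.\ user counts and any non-decreasing $f$ satisfying \eqref{eq:finite}, problem (P2) is indexable. The index of state $s$ is
\begin{equation}\label{eq:index}
\epsilon^*(s)=W\big(G(s)\big).
\end{equation}
That is, for every solution at penalty $\epsilon$, the only optimal action in $s$ is OFF if $\epsilon<\epsilon^*(s)$, and ON if $\epsilon>\epsilon^*(s)$. At $\epsilon=\epsilon^*(s)$, both actions are optimal for some solution.
\end{thm}

\begin{proof}
Solutions exist by Proposition~\ref{prop:exist}, and each has $\epsilon=W(z)$ by Proposition~\ref{prop:scalar}. Because $W$ is non-increasing,
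\begin{align*}
\epsilon<W(G(s))&\ \Longrightarrow\ z>G(s),\\
\epsilon>W(G(s))&\ \Longrightarrow\ z<G(s).
\end{align*}
By \eqref{eq:gap}, OFF is strictly better in the first case and ON in the second. If $\epsilon=W(G(s))$, Proposition~\ref{prop:exist} gives a solution with $z=G(s)$, for which the actions tie.

Finally, if $\epsilon_1<\epsilon_2$ and $s\in\mathcal{D}_2$, then $\epsilon_1<\epsilon_2\le\epsilon^*(s)$, so $s\in\mathcal{D}_1$.
\end{proof}

Every index is finite, so the passive set shrinks from the whole state space to the empty set as $\epsilon$ goes from $-\infty$ to $+\infty$, as Whittle's definition asks. The proof used nothing about $u_0$, $u_1$ and $v$ beyond \eqref{eq:finite}. Their shape matters only for the shape of the passive set.

\begin{cor}[Dual thresholds]\label{cor:threshold}
Suppose in addition that $G(0,n)$ and $G(1,n)$ are non-decreasing in $n$, and fix any solution for each $\epsilon$. Then there are thresholds $\Gamma^L(\epsilon)\le\Gamma^U(\epsilon)$ in $\mathbb{N}\cup\{-1,\infty\}$, both non-increasing in $\epsilon$, such that the passive set is
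\[
\{(1,n):n\le\Gamma^L(\epsilon)\}\cup\{(0,n):n\le\Gamma^U(\epsilon)\}.
\]
\end{cor}

\begin{proof}
By \eqref{eq:gap} the passive set is $\{s:G(s)\le z\}$, which meets each row $b$ in an initial segment of $\mathbb{N}$. Since $u_0\ge u_1$, we have $G(0,n)\le G(1,n)$, and so $\Gamma^L\le\Gamma^U$. The segments shrink with $\epsilon$ by Theorem~\ref{thm:main}.
\end{proof}

In \cite{shen}, $G(1,\cdot)$ and $G(0,\cdot)$ are treated as strictly increasing functions of a real variable, and the thresholds are the real numbers with $G(1,\Gamma^L)=G(0,\Gamma^U)=z$. In that setting they are strictly decreasing in $\epsilon$, because $W(z_1)<W(z_2)$ forces $z_1>z_2$.

The index policy of \cite{shen} switches off the cells with non-negative index, choosing those with the $K$ largest indices if there are more than $K$. By \eqref{eq:index}, each index is a difference of two expectations of known functions of $\tn$. This replaces the nested iterations of \cite[Algorithm~1]{shen}.

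\section{Examples}\label{sec:examples}
\subsection{Linear cost}
Let $f(x)=x$, $\E\,\tn<\infty$ and $\kappa\triangleq\Pw_e-\Pw_d>0$, and put $\gamma^L=\Pw_{\rm static}/\kappa-\overline\lambda T_s$. Then $G(1,n)=\kappa(n-\gamma^L)$ and $G(0,n)=G(1,n)-\Pw_{\rm switch}$. Subtracting the two minima in the definition of $W$ gives
\begin{align*}
W(z)&=-z-\E\big[(G(1,\tn)-z)^+-(G(0,\tn)-z)^+\big]\\
&=-z-\E\,\psi\big(G(1,\tn)-z\big),
\end{align*}
where $\psi(x)=\min\{x^+,\Pw_{\rm switch}\}$. Using \eqref{eq:index} and the identity $\Pw_{\rm switch}-\psi(\Pw_{\rm switch}-x)=\psi(x)$, we get
\begin{align*}
\epsilon^*(1,n)&=\kappa(\gamma^L-n)-\E\,\psi\big(\kappa(\tn-n)\big),\\
\epsilon^*(0,n)&=\kappa(\gamma^L-n)+\E\,\psi\big(\kappa(n-\tn)\big).
\end{align*}
The common first term is the index without a switching cost. The second term, of size at most $\Pw_{\rm switch}$, favors keeping the gNB as it is.

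\subsection{Saturating cost}
Take the values of \cite[Table~I]{shen}: $\Pw_d=1$, $\Pw_e=5$, $\Pw_{\rm static}=85$, $\Pw_{\rm switch}=40$ and $\overline\lambda T_s=18$, with $\tn$ a Poisson mixture. Let $f(x)=\min\{x,200\}$. Then $u_1(n)=f(n+103)$ and $v(n)=f(5n+90)$, so
\[
G(1,0)=-13,\quad G(1,22)=75,\quad G(1,97)=0.
\]
Keeping only the contribution of $\tn=0$,
\[
W(0)-W(75)\ge A(0)-A(75)\ge75\Pr(\tn=0)>0.
\]
Choose $\epsilon$ with $W(75)<\epsilon<W(0)\le W(-13)$. By Theorem~\ref{thm:main}, the unique optimal actions in states $(1,0)$, $(1,22)$ and $(1,97)$ are OFF, ON and OFF.

Thus the dual-threshold structure of \cite[Proposition~5]{shen} needs an assumption beyond monotonicity of $f$, such as the one in Corollary~\ref{cor:threshold}. Indexability does not.

\section{Conclusion}\label{sec:conclusion}
With i.i.d.\ user counts, the Bellman equation of the single-cell problem reduces to $\epsilon=W(z)$, where $W$ is explicit and non-increasing. This proves indexability and gives the index for every non-decreasing cost function satisfying the necessary condition \eqref{eq:finite}. The averaging step uses the independence of successive counts, and we make no claim about correlated traffic or about the optimality of the index policy for the cluster.

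\appendix[Solutions of the Bellman equation solve (P2)]
Fix a solution $(g,h)$, an initial state $s^0$ and any non-anticipating policy. By \eqref{eq:bellman},
\[
c(s^t,a^t)\ge g+h(s^t)-\Sigma_{a^t},
\]
with equality when $a^t$ is optimal. The right side is integrable, and $\E\,h(s^{t+1})=\E\,\Sigma_{a^t}$ because $\tn^{t+1}$ is independent of $a^t$. Summing over $t$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E\,c(s^t,a^t)\ge g+\frac{h(s^0)-\E\,\Sigma_{a^{T-1}}}{T}.
\]
The last term tends to $0$, since $\Sigma_a$ takes at most two values. So every policy has average cost at least $g$, and a policy that takes only optimal actions has average cost exactly $g$.

\end{document}
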